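# PROXIMAL SUBGRADIENTS AND TRUNCATED MINIMIZATION: A SHORT PROOF OF ROCKAFELLAR'S FORMULA

Claude

*Autonomous unpublished manuscript*

Rockafellar's formula expresses the Clarke subgradients of a lower semicontinuous function on $R^m$, at any point where the function is finite, through limits of proximal subgradients. A short, self-contained proof is given. The horizontal normals to the epigraph, which are the only real obstacle, are handled by minimizing the function plus a quadratic over a compact piece of a level set. No subdifferential calculus, mean value theorem or variational principle is used. Rockafellar's application to nonlinear programs with $\mathcal C^2$ data satisfying a boundedness condition is then recovered without augmented Lagrangians.

**1. Introduction.** Let $p:R^m\to[-\infty,\infty]$ be lower semicontinuous, so that its epigraph $E=\{(u,\alpha)\in R^{m+1}\mid \alpha\ge p(u)\}$ is closed. A vector $\nu$ is a *proximal normal* to $E$ at $\bar e\in E$ if, for all small $t>0$, the point $\bar e$ is strictly closer to $\bar e+t\nu$ than every other point of $E$. Clarke's normal cone $N_E(\bar e)$ [1] is the closed convex hull of all limits of proximal normals taken at points of $E$ tending to $\bar e$. Where $p(u)$ is finite, Clarke's subgradient set is

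$$\partial p(u)=\{y\mid (y,-1)\in N_E(u,p(u))\},\tag{1}$$

and $y$ is a *proximal subgradient* at $u$ if $(y,-1)$ is itself a proximal normal at $(u,p(u))$.

Rockafellar [2, Theorem 1] showed how to recover $\partial p$ from proximal subgradients alone. The difficulty is that a *horizontal* proximal normal $(y,0)$ contributes to the normal cone but is not associated with any proximal subgradient. It has to be approximated by normals that are. In [2] this is done with a family of comparison functions, each pieced together from a spherical cap and a cone.

The result has been revisited often. Infinite-dimensional versions are due to Loewen [3], Ioffe [4] and Ivanov [5], among others, and a textbook treatment is in [6, Theorem 8.9]. The simplest earlier proof of the approximation that we know is that of Radulescu and Clarke [7] (see also [8, Chapter 1]), which is valid in Hilbert space. As we recall it, that argument first shows that the distance to $E$ increases strictly when the center of a touching ball is lowered. It then applies a nonsmooth mean value theorem to obtain a nonhorizontal subgradient of the distance function, and converts this subgradient into a normal to $E$.

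The proof in §2 needs neither the comparison functions nor these theorems. With the base point of the graph moved to the origin and $y$ suitably scaled, we

$$\text{minimize }\ |v-y|^2+p(v)/k\quad\text{subject to }\ p(v)\le 1/k$$

over a fixed ball. The constraint forces the minimizers to the origin, yet it is inactive at each of them. They are therefore unconstrained local minimizers, and the required subgradients can be read off. The only existence theorem used is that a lower semicontinuous function attains its minimum on a nonempty compact set. The case $y=0$ also yields the nontriviality assertion of the theorem, for which [2] appeals to a result of [9] on normal cones at boundary points.

Several ingredients are borrowed. The reduction to horizontal normals comes from [2], as does the use of a unique nearest point to identify the limit of a sequence of minimizers. Producing subgradients by a quadratic penalty is a standard device going back to Moreau [10]. The contribution here is the truncation at level $1/k$, which makes the plain quadratic penalty sufficient and which we have not seen used for this purpose.

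In §3 we give a direct derivation of the marginal value formula [2, Theorem 3], for $\mathcal C^2$ data and under the same boundedness condition as in [2]. Nothing in §2 depends on that section.

**2. Subgradient formula.** Fix $\bar u$ with $p(\bar u)$ finite. Call a sequence $\{y^k\}$ *admissible* if each $y^k$ is a proximal subgradient of $p$ at some $u^k$, where $u^k\to\bar u$ and $p(u^k)\to p(\bar u)$. Put

$$Y=\{y\mid y^k\to y\text{ for some admissible }\{y^k\}\},$$

$$Y_0=\{y\mid \lambda_ky^k\to y\text{ for some admissible }\{y^k\}\text{ and }\lambda_k\downarrow0\}.$$

Write $0^+Y$ for the set of limits of sequences $\lambda_ky^k$ with $y^k\in Y$ and $\lambda_k\downarrow0$.

THEOREM 1 (Rockafellar). *Suppose $p:R^m\to[-\infty,\infty]$ is lower semicontinuous and finite at $\bar u$. Then $Y$ and $Y_0$ are closed, $0\in Y_0\supset0^+Y$, and either $Y\ne\emptyset$ or $Y_0\ne\{0\}$. Furthermore,*

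$$\partial p(\bar u)=\operatorname{cl}\operatorname{co}[Y+Y_0],\tag{2}$$

*both sides being empty when $Y$ is empty.*

COROLLARY. *Under the same hypotheses, $\partial p(\bar u)$ is nonempty and bounded exactly when $Y_0=\{0\}$, and in that case $\partial p(\bar u)=\operatorname{co}Y$.*

(By [9], $\partial p(\bar u)$ is nonempty and bounded if and only if $p$ is Lipschitz continuous near $\bar u$. That equivalence is not used below.)

We first record the usual test for proximal subgradients. Expanding squares shows that $\nu$ is a proximal normal at $\bar e$ if and only if, for some $C>0$,

$$\nu\cdot(e-\bar e)\le C|e-\bar e|^2\quad\text{for all }e\in E.\tag{3}$$

By the Cauchy–Schwarz inequality it is enough to have such a bound for $e$ near $\bar e$. Hence $y$ is a proximal subgradient at $u$ whenever $p(u)$ is finite and, for some $c>0$,

$$p(v)\ge p(u)+y\cdot(v-u)-c|v-u|^2\quad\text{for all }v\text{ near }u.\tag{4}$$

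LEMMA. *Let $p$ be lower semicontinuous and finite at $u$, and let $(y,0)$ be a proximal normal to $E$ at a point $(u,\alpha)$; the case $y=0$ is allowed. Then there are $\lambda_k\downarrow0$ and proximal subgradients $y^k$ at points $u^k$ such that $u^k\to u$, $p(u^k)\to p(u)$ and $\lambda_ky^k\to y$.*

PROOF. Translate so that $u=0$ and $p(0)=0$; then $\alpha\ge0$. Multiply $y$ by a positive constant so that $(0,\alpha)$ is the unique point of $E$ nearest to $(y,\alpha)$. Since $(v,\alpha+\beta)\in E$ whenever $(v,\beta)\in E$, we have

$$|v-y|^2+\beta^2>|y|^2\quad\text{for all }(v,\beta)\in E\text{ with }v\ne0.\tag{5}$$

Choose a closed ball $B$ about $0$ on which $p\ge-1$. Let $u^k$ minimize

$$F_k(v)=|v-y|^2+p(v)/k$$

over the compact set $\{v\in B\mid p(v)\le1/k\}$. This set contains $0$, so

$$|u^k-y|^2+p(u^k)/k\le|y|^2.\tag{6}$$

If $p(u^k)$ were positive, we would have $u^k\ne0$ and $p(u^k)^2\le p(u^k)/k$, and (6) would contradict (5). Thus $-1\le p(u^k)\le0$. Every cluster point $v$ of $\{u^k\}$ therefore satisfies $p(v)\le0$ and $|v-y|\le|y|$, so $v=0$ by (5) with $\beta=0$. Hence $u^k\to0$, and lower semicontinuity gives $p(u^k)\to0$.

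Fix $k$ large enough that $u^k$ is interior to $B$. If $v$ is sufficiently near $u^k$ and violates the constraint $p(v)\le1/k$, then

$$F_k(v)>|v-y|^2+1/k^2>|u^k-y|^2\ge F_k(u^k).$$

So $F_k(v)\ge F_k(u^k)$ for *all* $v$ near $u^k$. Written out, this says

$$p(v)\ge p(u^k)+2k(y-u^k)\cdot(v-u^k)-k|v-u^k|^2 .$$

By (4), $y^k=2k(y-u^k)$ is a proximal subgradient at $u^k$, and $y^k/(2k)\to y$. ∎

PROOF OF THEOREM 1. Define

$$G=\{(u,p(u),\lambda y,-\lambda)\mid \lambda>0,\ y\text{ a proximal subgradient at }u\},$$

$$K=\{(y,\eta)\mid(\bar u,p(\bar u),y,\eta)\in\operatorname{cl}G\}.$$

The set $K$ is closed, is invariant under multiplication by positive scalars, and lies in the half-space $\eta\le0$. Directly from the definitions,

$$Y=\{y\mid(y,-1)\in K\},\qquad Y_0=\{y\mid(y,0)\in K\}.\tag{7}$$

It follows that $Y$ and $Y_0$ are closed and that $0^+Y\subset Y_0$.

The lemma, applied to the zero normal at $(\bar u,p(\bar u))$, shows that $0\in Y_0$ and that an admissible sequence $\{y^k\}$ exists. If this sequence has a cluster point, then $Y\neq\emptyset$. Otherwise $|y^k|\to\infty$, and any cluster point of $y^k/|y^k|$ is a unit vector in $Y_0$.

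We claim that $K$ is exactly the set of limits of proximal normals whose closed convex hull is $N_E(\bar u,p(\bar u))$. Each element of $K$ is such a limit by construction. Conversely, let $(y^k,\eta_k)\to(y,\eta)$ be proximal normals at points $(u^k,\alpha_k)\to(\bar u,p(\bar u))$. Since $p(u^k)\le\alpha_k$, lower semicontinuity gives $p(u^k)\to p(\bar u)$. In particular we may assume that $p(u^k)$ is finite. To conclude that $(y,\eta)\in K$, it suffices to check that

$$(u^k,p(u^k),y^k,\eta_k)\in\operatorname{cl}G.$$

If $\eta_k=0$, this is the lemma. If $\eta_k\ne0$, note that $\alpha_k$ is the point of $[p(u^k),\infty)$ nearest to $\alpha_k+t\eta_k$ for small $t>0$. This forces $\eta_k<0$ and $\alpha_k=p(u^k)$, so the quadruple lies in $G$ itself. Thus

$$N_E(\bar u,p(\bar u))=\operatorname{cl}\operatorname{co}K.$$

By (7), $\operatorname{co}K$ consists of the finite sums of vectors $\lambda(y,-1)$ with $\lambda>0$, $y\in Y$, and vectors $(y,0)$ with $y\in Y_0$. Such a sum has last coordinate $-1$ exactly when its coefficients $\lambda$ add up to $1$. Since $Y_0$ is a cone containing $0$,

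$$\{z\mid(z,-1)\in\operatorname{co}K\}=\operatorname{co}Y+\operatorname{co}Y_0=\operatorname{co}[Y+Y_0].$$

Finally, if points $(z^j,-\lambda_j)\in\operatorname{co}K$ converge to $(z,-1)$, then so do the points $(z^j/\lambda_j,-1)$, which lie in $\operatorname{co}K$ for large $j$. Formula (2) now follows from (1). ∎

PROOF OF THE COROLLARY. If $Y_0=\{0\}$, then $Y$ is nonempty and closed. It is also bounded, since otherwise $0^+Y$ would contain a unit vector. So $\operatorname{co}Y$ is compact and equals $\partial p(\bar u)$ by (2). Conversely, if $\partial p(\bar u)$ is nonempty, then by (2) it contains a translate of the cone $Y_0$. It can then be bounded only if $Y_0=\{0\}$. ∎

REMARK. The truncation cannot be dropped from the proof of the lemma. For $p(v)=v^{1/3}$ on $R$, every $(y,0)$ with $y>0$ is a proximal normal at the origin. The minimizers of $F_k$ over all of $B$ converge to the point of $B$ nearest to $y$, which is not $0$.

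**3. Marginal values and second-order conditions.** Let $f_0,\dots,f_m$ be of class $\mathcal C^2$ on $R^d\times R^n$. Write $f=(f_1,\dots,f_m)$ and $Z=(-\infty,0]^s\times\{0\}^{m-s}$. For $\pi=(w,u,v)\in R^n\times R^m\times R^d$, let $q(\pi)$ be the infimum in

$$(Q_\pi)\qquad\text{minimize }f_0(v,x)+w\cdot x\quad\text{subject to }\ \sigma:=f(v,x)+u\in Z.$$

We call $\sigma$ the *slack* of $x$. As in [2], we assume:

(B) For all $\rho>0$ and $\alpha\in R$, the feasible points $x$ with $f_0(v,x)-\rho|x|\le\alpha$ stay in a bounded set as $(u,v)$ ranges over any bounded set.

By compactness and continuity, (B) implies that every feasible problem has an optimal solution and that $q$ is lower semicontinuous. ("Optimal" always means globally optimal.) In the same way it gives:

(B′) If $\pi^k\to\bar\pi$, $\limsup q(\pi^k)\le q(\bar\pi)<\infty$, and $x^k$ is optimal for $(Q_{\pi^k})$, then $\{x^k\}$ is bounded and its cluster points are optimal for $(Q_{\bar\pi})$.

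Put $l_0(v,x,y)=y\cdot f(v,x)$ and $l=f_0+l_0$. Let $S^*(\pi)$ be the set of pairs $(x,y)$ such that $x$ is the only optimal solution of $(Q_\pi)$ and, with $\sigma$ the slack of $x$,

(a) $y_i\ge0$ for $i\le s$, and $y\cdot\sigma=0$;

(b) $\nabla_xl(v,x,y)+w=0$;

(c) $h\cdot\nabla^2_xl(v,x,y)h>0$ for all nonzero $h\in H$.

Here $H$ consists of the vectors $h$ for which $\nabla_xf_i(v,x)\cdot h$ is nonpositive whenever $\sigma_i=0$, and is zero whenever $i>s$ or $y_i>0$.

Given $\bar\pi=(\bar w,\bar u,\bar v)$, consider all sequences $\pi^k\to\bar\pi$ and $(x^k,y^k)\in S^*(\pi^k)$ for which $x^k$ converges to an optimal solution $\bar x$ of $(Q_{\bar\pi})$. Let $M$ be the set of vectors $(\bar x,\bar y,\nabla_vl(\bar v,\bar x,\bar y))$ obtained when $y^k\to\bar y$. Let $M_0$ be the set of vectors $(0,\bar y,\nabla_vl_0(\bar v,\bar x,\bar y))$ obtained when $\lambda_ky^k\to\bar y$ for some $\lambda_k\downarrow0$.

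THEOREM 2 (Rockafellar [2, Theorem 3]). *Suppose that every $f_i$ is of class $\mathcal C^2$, that* (B) *holds, and that $(Q_{\bar\pi})$ is feasible. Then $M$ and $M_0$ are closed, $0\in M_0\supset0^+M$, either $M\ne\emptyset$ or $M_0\ne\{0\}$, and*

$$\partial q(\bar\pi)=\operatorname{cl}\operatorname{co}[M+M_0].$$

PROOF. We need the fact that the test (4) is also necessary. Suppose (3) holds for $\nu=(y,-1)$ at $(u,p(u))$, and take $c>C(1+(|y|+1)^2)$. If the inequality in (4) failed at $v=u+a$ with $0<|a|\le1/c$, then the point $(v,\,p(u)+y\cdot a-c|a|^2)$ would lie in $E$. By (3) we would get $c|a|^2\le C(1+(|y|+1)^2)|a|^2$, a contradiction.

We show next that, at any $\bar\pi$ where $q$ is finite, $\zeta=(\xi,y,z)$ is a proximal subgradient of $q$ if and only if

$$(\xi,y)\in S^*(\bar\pi)\quad\text{and}\quad z=\nabla_vl(\bar v,\xi,y).\tag{8}$$

In [2] this characterization is reached through saddle points of the augmented Lagrangian, under a growth condition that must afterwards be removed. Here we use Taylor's formula.

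*Necessity.* Let $\zeta$ satisfy (4) for $q$ at $\bar\pi$ with constant $c$. Let $\bar x$ be any optimal solution, with slack $\bar\sigma$. For $\sigma\in Z$, each $x$ is feasible for the parameter $(w,\sigma-f(v,x),v)$. Consequently

$$\Phi=l(v,x,y)+w\cdot(x-\xi)-y\cdot\sigma-z\cdot v+c\big(|w-\bar w|^2+|\sigma-f(v,x)-\bar u|^2+|v-\bar v|^2\big)$$

has a local minimum at $(w,v,x,\sigma)=(\bar w,\bar v,\bar x,\bar\sigma)$, subject only to $\sigma\in Z$.

Stationarity in $w$ gives $\bar x=\xi$, so the optimal solution is unique. The first-order conditions in $v$, $x$ and $\sigma$ give the formula for $z$, (b) and (a), respectively.

Put $J=\nabla_xf(\bar v,\bar x)$ and $A=\nabla_x^2l(\bar v,\bar x,y)$. For $h\in H$ and small $t>0$ we have $\bar\sigma+tJh\in Z$ and $y\cdot Jh=0$. On moving to $(\bar w-th/(2c),\ \bar v,\ \bar x+th,\ \bar\sigma+tJh)$, the value of $\Phi$ changes by

$$\frac{t^2}{2}\Big(h\cdot Ah-\frac{|h|^2}{2c}\Big)+o(t^2).$$

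This change is nonnegative, so (c) holds.

*Sufficiency.* We adapt the classical sequential argument for second-order sufficiency (cf. [11]). Assume (8), set $\bar x=\xi$, and define $\bar\sigma$, $J$, $A$ as above. If (4) fails for every $c$, there are $\pi^k\to\bar\pi$ with

$$q(\pi^k)-q(\bar\pi)-\zeta\cdot(\pi^k-\bar\pi)<-k\delta_k^2,\qquad\delta_k=|\pi^k-\bar\pi|>0.\tag{9}$$

Let $x^k$ be optimal for $(Q_{\pi^k})$, with slack $\sigma^k$. By (B′) and the uniqueness of $\bar x$, we have $t_k=|x^k-\bar x|\to0$. The left side of (9) equals

$$l(v^k,x^k,y)-l(\bar v,\bar x,y)+w^k\cdot(x^k-\bar x)-z\cdot(v^k-\bar v)-y\cdot\sigma^k .$$

Taylor's formula, together with (a), (b) and the value of $z$, now yields

$$k\delta_k^2+\sum_{i\le s}y_i|\sigma_i^k|+\tfrac12(x^k-\bar x)\cdot A(x^k-\bar x)\le O(\delta_kt_k+\delta_k^2)+o(t_k^2).$$

In particular $k\delta_k^2=O(\delta_k^2+t_k^2)$, so $t_k>0$ for large $k$ and $\delta_k=o(t_k)$. Pass to a subsequence along which $(x^k-\bar x)/t_k$ tends to a unit vector $h$. The last display then gives $h\cdot Ah\le0$, and also $\sigma_i^k=O(t_k^2)$ whenever $i\le s$ and $y_i>0$. Since $\sigma^k\in Z$ and $(\sigma^k-\bar\sigma)/t_k\to Jh$, it follows that $h\in H$. This contradicts (c), and the characterization (8) is proved.

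Finally, let $\pi^k\to\bar\pi$ and $(x^k,y^k)\in S^*(\pi^k)$. If $x^k$ tends to an optimal solution $\bar x$ of $(Q_{\bar\pi})$, then $q(\pi^k)\to q(\bar\pi)$ by continuity of $f_0$. Conversely, if $q(\pi^k)\to q(\bar\pi)$, then by (B′) a subsequence of $\{x^k\}$ tends to such an $\bar x$. Taking ordinary and scaled limits of the proximal subgradients $(x^k,y^k,\nabla_vl(v^k,x^k,y^k))$, we find that the sets $Y$ and $Y_0$ for $q$ at $\bar\pi$ are exactly $M$ and $M_0$. Theorem 1 completes the proof. ∎
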